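# When One Hop Is Enough: Forbidden Subgraphs for Link Prediction with Bicentric Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph encoding methods predict a link from the enclosing subgraph of its endpoints. Fang et al. (2026) report that their bicentric sphere architecture, BS-SubGNN, often beats multi-hop methods while reading a single hop. We ask on which networks a single hop can be enough. We answer the question for every graph class closed under taking induced subgraphs, with no random graph model. On graphs with $n$ nodes and degrees at most $\Delta$, the best worst-case number of errors is either $\Theta(n\Delta)$, as for the predictor that always answers "no", or $O(n\Delta^{1-\delta})$ for some $\delta>0$. For each number of hops, we determine which case holds. If any number of hops succeeds, then two hops succeed. The second hop is needed exactly when the class contains all complete split graphs or all blow-ups of the four-node path. Moreover, whenever any one-hop predictor succeeds, so does a deterministic BS-SubGNN whose depth is independent of $n$ and $\Delta$.

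## Introduction

Link prediction asks whether two nodes are adjacent, given the rest of a network. A successful approach extracts the $h$-hop enclosing subgraph of the pair, labels its nodes, and applies a graph neural network (GNN) (Zhang and Chen 2018). The subgraph grows quickly with $h$, so a small $h$ is valuable.

Recently, Fang et al. (2026) built an architecture around the first hop. BS-SubGNN divides the neighbors of the pair into three spheres, labels each node by its sphere, and pools each sphere separately. With $h=1$, it outperforms two-hop baselines on most of their datasets.

Existing theory does not say when this should be possible. First, approximation theorems show that a few hops reproduce heuristics such as PageRank, but the heuristics themselves may predict badly. Second, expressiveness theorems concern non-isomorphic subgraphs, whereas a link and a non-link may have isomorphic ones. Finally, consistency theorems assume a generative model.

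We therefore count prediction errors directly, in the worst case over a graph class. Our contributions are the following. First, we characterize the hereditary classes on which local prediction is possible, and show that two hops always suffice on them. Second, we identify the only two obstructions that separate one hop from two. Finally, we prove that message passing on sphere labels succeeds on every class on which an arbitrary function of the one-hop subgraph does.

## Preliminaries

Graphs are finite, simple, undirected and unattributed. A graph $G$ has $n$ nodes, adjacency matrix $A$, open neighborhoods $N(x)$, and degrees at most $\Delta$. A class $\mathcal C$ is *hereditary* if it is closed under taking induced subgraphs. Constants in $O(\cdot)$ depend only on the class.

**Definition 1 (Enclosing subgraph and spheres).** For distinct nodes $u,v$, delete the link $uv$ if it is present. The enclosing subgraph $G^h_{uv}$ is then induced by the nodes within distance $h$ of $u$ or $v$, with the ordered pair $(u,v)$ marked. Put $U=N(u)\setminus\{v\}$ and $W=N(v)\setminus\{u\}$. The three one-hop spheres are
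$$S_u=U\setminus W,\qquad K=U\cap W,\qquad S_v=W\setminus U .$$

**Definition 2 (Risk).** An $h$-hop predictor $\Phi$ assigns a value in $[0,1]$ to each isomorphism type of marked enclosing subgraph. Its risk is
$$\sup_G\ \frac1{n\Delta}\sum_{u\ne v}\big|\Phi(G^h_{uv})-A_{uv}\big| ,$$
where $G$ ranges over the members of $\mathcal C$ with degrees at most $\Delta$. Let $R_h(\mathcal C,\Delta)$ be the infimum of the risk over all $\Phi$.

The predictor $\Phi=0$ has risk at most $1$. For binary predictors on networks with average degree of order $\Delta$, vanishing risk means that precision and recall both tend to one, with every non-link counted as a negative example.

**Definition 3 (One-hop BS-SubGNN).** Each node of $G^1_{uv}$ is labeled by which of $\{u\},\{v\},S_u,K,S_v$ contains it. The network applies $L$ message-passing layers, pools each sphere, and applies a multilayer perceptron (MLP). As in the theorems of Fang et al. (2026), the layers have the power of the 1-dimensional Weisfeiler–Lehman test. We use sum aggregation followed by an MLP.

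**Definition 4 (Tame class).** A graph is *split* if its nodes can be partitioned into a clique and an independent set. It is *co-bipartite* if they can be partitioned into two cliques. A hereditary class is *tree-like* if, for all positive integers $k,g$, it contains a graph with girth greater than $g$, average degree at least $k$, and maximum degree at most $16k$. It is *tame* if it is not tree-like, omits some split graph, and omits some co-bipartite graph.

**Definition 5 (One-hop obstructions).** The complete split graph $CS_t$ is a $t$-clique completely joined to an independent $t$-set. The path blow-up $PB_t$ consists of independent $t$-sets $V_1,\dots,V_4$, with $V_i$ completely joined to $V_{i+1}$ and no other links.

We use three known facts.

**(F1)** A hereditary class whose neighborhoods have unbounded VC-dimension contains all bipartite graphs, all split graphs, or all co-bipartite graphs (Bousquet et al. 2015, Theorem 3.3).

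That theorem concerns closed neighborhoods, but it also covers open ones. If open neighborhoods shatter $2k$ nodes, each trace on $k$ of them has $2^k>k$ witnesses, so some witness lies outside those $k$ nodes. Regular bipartite graphs of any degree and arbitrarily large girth exist. Hence every tame class has VC-dimension at most some integer $D\ge1$.

**(F2)** Suppose the neighborhoods have VC-dimension at most $D$. Let $\nu$ be a measure on the nodes of total mass at most $w$, and let $0<\eta\le1$. Then the nodes can be partitioned into $O(\eta^{-D})$ *cells* such that $\nu(N(x)\triangle N(x'))\le\eta w$ within each cell (Haussler 1995).

**(F3)** In a graph with no independent $t$-set, at most $t(c+1)$ nodes have degree below $c$. This follows by choosing an independent set greedily among them.

## Hop Requirement of Link Prediction

Our main results are the following two theorems.

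**Theorem 1.** *Let $\mathcal C$ be hereditary.*

1. *If $\mathcal C$ is tame, there is $\delta>0$ such that $R_h(\mathcal C,\Delta)=O(\Delta^{-\delta})$ for all $h\ge2$.*
2. *Otherwise, $R_h(\mathcal C,\Delta)\ge1/32$ for all $h\ge1$ and $\Delta\ge16$.*

**Theorem 2.** *Let $\mathcal C$ be hereditary.*

1. *Suppose $\mathcal C$ is tame and omits both $CS_t$ and $PB_t$ for some $t$. Then there are $L$ and $\delta>0$ such that, for every $\Delta$, some one-hop BS-SubGNN with $L$ layers has risk $O(\Delta^{-\delta})$.*
2. *Otherwise, $R_1(\mathcal C,\Delta)\ge1/32$ for all $\Delta\ge16$.*

This section proves the lower bounds and the two-hop upper bound. The next section constructs the one-hop network. In the lower bounds, $m=\lfloor\Delta/2\rfloor$, so that $m-1\ge\Delta/4$.

### Failure of Every Hop Number

*Proof of Theorem 1(2).* Suppose $\mathcal C$ contains all split graphs or all co-bipartite graphs. Take two parts of size $m$ of the corresponding kinds, and join each cross pair independently with probability $1/2$. For a cross pair, $A_{uv}$ is independent of $G^h_{uv}$. Every predictor therefore has expected total error at least $m^2$, and risk at least $m/(2\Delta)$.

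Now suppose $\mathcal C$ is tree-like. A graph of average degree $k$ has an induced subgraph of minimum degree at least $k/2$. When the girth is large, the small balls of this subgraph induce trees. Thus $\mathcal C$ contains complete trees of every arity and depth, and hence every forest.

Take the graph $G$ of Definition 4 with $k=\lfloor\Delta/16\rfloor$ and $g=2h+2$. The enclosing subgraph of any link of $G$ consists of two disjoint rooted trees of depth at most $h$. The forest formed from $M$ copies of each tree has a number of nodes linear in $M$, and it has $M^2$ non-links with this same enclosing subgraph. Letting $M\to\infty$ shows that a predictor of finite risk must output $0$ on it. The predictor then misses every link of $G$, so its risk is at least $k/\Delta\ge1/32$. ∎

### Failure of One Hop ($h=1$)

*Proof of Theorem 2(2).* By Theorem 1(2), we may assume that $\mathcal C$ contains every $CS_t$ or every $PB_t$.

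In the first case, a non-link of $CS_m$ has the same one-hop subgraph as a link of the clique $K_{m+2}$. An output of at least $1/2$ on this subgraph gives risk at least $(m-1)/(4\Delta)$. A smaller output gives risk at least $(m+1)/(2\Delta)$.

In the second case, a pair from the two end sets of $PB_m$ has the same one-hop subgraph as a link of $K_{m+1,m+1}$. The corresponding bounds are $m/(4\Delta)$ and $(m+1)/(2\Delta)$. ∎

### Sufficiency of Two Hops ($h=2$)

We first show that every large set of links is dense somewhere. We identify a link set $F$ with its adjacency matrix.

**Lemma 1.** *Let $\mathcal C$ be hereditary and not tree-like. There is a constant $C_0$ such that, if $G\in\mathcal C$ and $F$ is a set of $\epsilon n\Delta>0$ links of $G$, then some $ab\in F$ satisfies $(F^3)_{ab}>\epsilon^{C_0}\Delta^2$.*

*Proof.* Choose $k_0$ and $g\ge4$ for which the graph required in Definition 4 does not exist, and put $k=2k_0$. Suppose the conclusion fails for a large $C_0$. With $\beta=\epsilon^{C_0}$, we then have $\operatorname{tr}F^4\le\beta n\Delta^3$.

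Note that $\epsilon\le1/2$, so powers of $\epsilon$ absorb constants. Also, $\operatorname{tr}F^4$ is at least the sum of the squared $F$-degrees, which gives $\Delta\ge\epsilon^{2-C_0}$. Repeatedly remove from $F$ the links at any node of $F$-degree below $\epsilon\Delta/2$. At least half of $F$ remains, and the trace does not increase. Write $d(x)$ for the remaining degrees, and set
$$c=\frac1{100k},\qquad p_x=\frac{c\,d(x)}{\Delta^2},\qquad \mu=\sum_xp_x\ge\frac{c\epsilon n}{\Delta}.$$

*Sampling.* Put each node $x$ into a set $X$ independently with probability $p_x$. A *star* consists of a center $y$ and a set of $k$ of its $F$-neighbors, called leaves. Activate each star independently with probability
$$p_y\Big/\Big(\tbinom{d(y)}k\prod_{\text{leaves }x}p_x\Big).$$
This is at most some $q=O(\epsilon^{-2k}/\Delta)$, and $q\le1$ for large $C_0$. A star is *present* if it is activated and all its leaves lie in $X$. Let $H$ be the incidence graph between $X$ and the present stars.

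The expected number of present stars with center $y$ is $p_y$. Given $x\in X$, the expected number with leaf $x$ is $\sum_{y:xy\in F}kp_y/(d(y)p_x)=k$.

Fix distinct nodes $x_1,\dots,x_j$ and any nodes $y_1,\dots,y_\ell$, with $j,\ell\le g$. On the event that all $x_i$ lie in $X$, count the tuples of distinct present stars with centers $y_1,\dots,y_\ell$. Off this event, count zero. The expected count is
$$O(\epsilon^{-2k\ell}\Delta^{-\ell-j}).\tag{1}$$
Indeed, the event has probability at most $\Delta^{-j}$, and given $X$ the expected count is at most $\prod_i q|N(y_i)\cap X|^k$. Conditional on the event, each $|N(y_i)\cap X|$ is at most $j$ plus a sum of independent indicators of total mean at most $1$. Its moments are bounded, so Hölder's inequality gives (1).

*Deletion.* Delete a present star if any of the following holds.

- (a) A node of $X$ that is not one of its leaves equals or is adjacent in $G$ to one of its $k+1$ nodes.
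- (b) Two of its leaves are adjacent in $G$.
- (c) Its center equals or is adjacent in $G$ to the center of another present star.
- (d) It lies on a cycle of $H$ of length at most $g$.

In expectation, (a) deletes at most $2c(k+1)\mu$ stars, and pairs with disjoint leaves in (c) account for at most $2c\mu$. Case (b) and the rest of (c) involve triples of nodes counted by
$$\operatorname{tr}\big(F^2(A+I)\big)\le\sqrt{\operatorname{tr}F^4}\sqrt{n(\Delta+1)}\le\sqrt{2\beta}\,n\Delta^2 .$$
A cycle through $\ell\ge2$ stars gives a closed walk counted by $\operatorname{tr}F^{2\ell}\le\Delta^{2\ell-4}\operatorname{tr}F^4$. By (1), these remaining cases delete $O(\epsilon^{-kg}\sqrt\beta\,n/\Delta)$ stars in expectation. For large $C_0$, the total is at most $\mu/8$.

By (d), two remaining stars share at most one leaf. The expected number of ordered pairs of present stars whose leaf sets meet exactly in $x$ is at most $k^2p_x$. Hence deleting the nodes of $X$ that lie in more than $8k$ remaining stars, or in none, removes at most $k\mu/8$ links in expectation.

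The resulting graph has, in expectation, at least $3k\mu/4$ links and at most $2\mu$ nodes. Some outcome therefore has average degree greater than $k/2=k_0$. Its maximum degree is at most $16k_0$ and its girth exceeds $g$. By (a)–(c), identifying stars with their centers makes it an induced subgraph of $G$, a contradiction. ∎

Between adjacent nodes, at most $2\Delta$ walks of length three fail to be paths. Lemma 1 therefore gives, for $\rho\ge1/\Delta$,
$$\#\{\text{links whose ends are joined by fewer than }\rho\Delta^2\text{ paths of length three}\}\le(3\rho)^{1/C_0}n\Delta.\tag{2}$$

*Proof of Theorem 1(1).* Put $\theta=1/(D+1)$. Consider a path $u,a,b,v$. For $x\in N(a)\setminus\{u\}$, let $d(x)=|(N(x)\triangle N(u))\cap N(b)|$, and let $d'(x)$ be the same quantity after deleting $uv$. Then $|d-d'|\le2$. The score
$$\phi_{ab}(u,v)=\frac{\sum_xe^{-d'(x)}A_{xv}}{\sum_xe^{-d'(x)}}$$
can be computed from $G^2_{uv}$. For fixed $a,b,u$,
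$$\sum_v|\phi_{ab}(u,v)-A_{uv}|\le e^4\,\frac{\sum_xe^{-d(x)}d(x)}{\sum_xe^{-d(x)}}\le e^4\big(\min_xd(x)+2\ln\Delta+1\big).$$
By (F2), $N(a)$ splits into $O(\Delta^{1-\theta})$ cells such that $\min_xd(x)\le\Delta^{1-\theta}$ unless $u$ is alone in its cell. Summing over $u$, the total error of $\phi_{ab}$ is $O(\Delta^{2-\theta})$.

If at least $\Delta^{2-\theta/2}$ paths of length three join $u$ and $v$, output the average of their scores. The total error on such pairs is $O(n\Delta^{1-\theta/2})$. Otherwise output $0$, and bound the missed links by (2). ∎

## One-Hop Prediction with BS-SubGNN

The two-hop predictor copies the behavior of a node that resembles $u$. With one hop, much of that node's neighborhood is invisible, so apparent resemblance can mislead. Our predictor has two stages. A *twin test* accepts almost all links. A *sphere veto* then removes almost all of the non-links that were accepted with them.

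Assume the hypothesis of Theorem 2(1). Put $\kappa=3D+1$, $r=2\kappa+1$ and $J=2r+1$. We use parameters
$$\rho\gg\gamma_1\gg\dots\gg\gamma_{4t}\gg\lambda\gg\eta_0\gg\dots\gg\eta_r\gg\sigma\gg1/\Delta ,$$
where each term is a sufficiently high fixed power of the preceding one. The exponents are chosen from left to right and depend only on $\mathcal C$. Thus $\rho$ is a fixed negative power of $\Delta$. We may assume that $\Delta$ is large.

### Local Twins

**Definition 6 (Twin).** For $0<\alpha\le1$, let
$$\Omega^\alpha_v=N(v)\cup\{y:|N(y)\cap N(v)|\ge\alpha\Delta\}.$$
Counting walks of length two gives $|\Omega_v^\alpha|\le2\Delta/\alpha$. A node $x\ne u$ is an *$(\alpha,\gamma)$-twin of $u$ at $v$* if $|(N(x)\triangle N(u))\cap\Omega^\alpha_v|\le\gamma\Delta$.

**Lemma 2.** *Let $\gamma\le\alpha/2$ and $\gamma^\kappa\Delta\ge1$. Let $B,B'$ be sets of at most $\Delta$ nodes. All but $O(\gamma\Delta^2)$ pairs $(u,v)\in B\times B'$ satisfy both of the following.*

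1. *If $uv$ is a link, then $N(v)$ contains at least $\gamma^\kappa\Delta$ $(\alpha,\gamma)$-twins of $u$ at $v$.*
2. *If $B$ has no independent $t$-set, then $N(u)$ contains at least $\gamma^\kappa\Delta$ such twins.*

*Proof.* The measure $\nu(y)=\#\{v\in B':y\in\Omega_v^\alpha\}$ has mass at most $\Delta^2/\gamma$. By (F2), partition $B$ into $O(\gamma^{-3D})$ cells of $\nu$-diameter at most $\gamma^2\Delta^2$. Let $\hat u$ be a fixed representative of the cell of $u$. Call $u$ *typical for $v$* if
$$|(N(u)\triangle N(\hat u))\cap\Omega_v^\alpha|\le\gamma\Delta/2 .$$
By Markov's inequality, each $u$ is typical for all but $2\gamma\Delta$ nodes $v\in B'$.

Fix $v$ and a cell. The typical nodes of the cell are twins of one another at $v$. At most $\gamma^\kappa\Delta+1$ of them violate the first statement. By (F3), at most $t(\gamma^\kappa\Delta+1)$ violate the second. Summing over cells and over $v$ proves the lemma. ∎

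### Twin Test

Let
$$U^*=\{y\in U:|N(y)\cap W|\ge\rho\Delta\},\qquad W^*=\{y\in W:|N(y)\cap U|\ge\rho\Delta\},$$
and put $Z=U^*\cup W^*$. Define
$$T_i=\begin{cases}\{x\in W^*:|(N(x)\triangle U)\cap Z|\le\gamma_i\Delta\},&1\le i\le2t,\\[2pt] \{x\in U^*:|(N(x)\triangle W)\cap Z|\le\gamma_i\Delta\},&2t<i\le4t.\end{cases}$$
The pair $(u,v)$ *passes* if $|T_i|\ge\gamma_i^\kappa\Delta$ for every $i$.

**Lemma 3.** *All but $O(\rho^{1/C_0}n\Delta)$ links pass in both orders.*

*Proof.* By (2), we may restrict attention to links whose ends are joined by at least $3\rho\Delta^2$ paths of length three. For these links, $|U^*|,|W^*|\ge2\rho\Delta$.

Let $i\le2t$, and let $x\in N(v)$ be a $(\rho,\gamma_i)$-twin of $u$ at $v$. Since $Z\subseteq\Omega_v^\rho$, the node $x$ has at least $(2\rho-\gamma_i)\Delta\ge\rho\Delta$ neighbors in $U^*$. Hence $x\in W^*$, and so $x\in T_i$. The case $i>2t$ is symmetric.

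Let $F$ be the set of these links that fail in some order. For any nodes $a,b$, apply Lemma 2(1) to $N(a)$ and $N(b)$, in both orders and with every $\gamma_i$. This gives $(F^3)_{ab}=O(\gamma_1\Delta^2)$. Lemma 1 now gives $|F|=O(\gamma_1^{1/C_0}n\Delta)$. ∎

The test only counts neighbors, but its separated scales certify larger structures.

**Lemma 4.** *Every passing pair is of at least one of two types.*

- *Clique type: $K$ contains at least $(\lambda\Delta)^t$ ordered $t$-cliques. In particular, $|K|\ge\lambda\Delta$.*
- *Biclique type: there are at least $(\lambda\Delta)^{2t}$ pairs of ordered independent $t$-sets $Y\subseteq S_u$ and $Y'\subseteq S_v$ that are completely joined.*

*Proof.* Each $T_i$ lies in two spheres. Let $T_i'$ be the larger of its two parts. Given any set of indices, choose distinct nodes $z_i\in T'_i$ in decreasing order of $i$. For every $i'>i$ already treated, require
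$$z_i\notin N(z_{i'})\triangle U\ \text{ if }i'\le2t,\qquad z_i\notin N(z_{i'})\triangle W\ \text{ if }i'>2t .$$
Each earlier choice excludes at most $\gamma_{i+1}\Delta+1$ nodes. Thus every step has at least $\gamma_i^\kappa\Delta/4\ge\lambda\Delta$ options.

If $t$ of the sets $T_i'$ lie in $K$, those indices produce cliques. Otherwise, $t$ of the first $2t$ sets lie in $S_v$ and $t$ of the last $2t$ lie in $S_u$. Those indices produce the pairs $(Y,Y')$. ∎

### Sphere Veto

For $1\le j\le J$ and $0\le i<r$, define
$$\begin{aligned}
P_j&=\{y\in U:\ |K\setminus N(y)|\le(J+1-j)\eta_0\Delta\},\\
X_{0,j}&=\{x\in U:\ |P_j\setminus N(x)|\le j\sigma^2\Delta\},\\
Q_{i,j}&=\{y\in S_v:\ |N(y)\cap U|\ge\lambda\Delta,\ \ |X_{i,j}\setminus N(y)|+j\le\sigma^{i+1}\Delta/2\},\\
X_{i+1,j}&=\{x\in X_{i,j}:\ |Q_{i,j}\cap N(x)|\le j\eta_{i+1}\Delta\}.
\end{aligned}$$
The pair $(u,v)$ is *vetoed* if, for some $i<r$ and $j<J$,
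$$|X_{i,j+1}|\le\sigma^i\Delta\quad\text{and}\quad|X_{i,j}\setminus N(v)|+j>\sigma^{i+1}\Delta/2.\tag{3}$$

The nodes of $X_{i,j}$ are candidates to stand in for $u$. Those outside $N(v)$, which are the ones in $S_u$, vote against the link. The set $Q_{i,j}$ consists of known non-neighbors of $u$ that receive few such votes. Candidates adjacent to many of them are dropped in the next round.

The index $j$ provides slack for comparing different pairs. Fix $u$, and write the second target as a superscript. Call $v,v'\ne u$ *$i$-close* if $A_{uv}=A_{uv'}$ and
$$|(N(v)\triangle N(v'))\cap\Omega_u^\lambda|\le\eta_i\Delta .$$
By (F2), the nodes other than $u$ split into $O((\lambda\eta_i)^{-D})$ cells of pairwise $i$-close nodes.

**Lemma 5.** *If $v,v'$ are $i$-close and $j<J$, then $X^v_{i,j}\setminus\{v'\}\subseteq X^{v'}_{i,j+1}$.*

*Proof.* Since $|K^v\triangle K^{v'}|\le\eta_0\Delta$, we have $P^{v'}_{j+1}\subseteq P^v_j\cup\{v\}$. As $\sigma^2\Delta\ge1$, this proves the case $i=0$.

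Now let $v,v'$ be $(i+1)$-close, and hence $i$-close. Take $y\in Q^{v'}_{i,j+1}\cap N(v)$. Then $y\in S_v$. The count $|N(y)\cap U|$ equals $|N(y)\cap N(u)|-A_{uv}$ for both pairs. By induction,
$$|X^v_{i,j}\setminus N(y)|+j\le|X^{v'}_{i,j+1}\setminus N(y)|+j+1 .$$
Thus $y\in Q^v_{i,j}$. Since $Q^{v'}_{i,j+1}\subseteq N(v')\cap\Omega^\lambda_u$, it follows that $|Q^{v'}_{i,j+1}\setminus Q^v_{i,j}|\le\eta_{i+1}\Delta$. Together with the inclusion for $i$, this gives the inclusion for $i+1$. ∎

**Lemma 6.** *For each $u$, at most $\rho\Delta$ neighbors $v$ give a vetoed pair $(u,v)$.*

*Proof.* Fix a cell of pairwise $r$-close neighbors of $u$, and fix $i,j$. Let $M$ be the set of nodes in the cell that satisfy (3). If $M$ is nonempty, choose $w\in M$ and put $X=X^w_{i,j+1}$. Then $|X|\le\sigma^i\Delta$.

Every $v\in M\setminus\{w\}$ satisfies $|K^w\setminus N(v)|\le\eta_0\Delta$, and so lies in $P^w_{j+1}$. By Lemma 5 and (3), it also satisfies
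$$|X\setminus N(v)|\ge\sigma^{i+1}\Delta/2-J\ge\sigma^{i+1}\Delta/4 .$$
On the other hand, each $x\in X$ satisfies $|P^w_{j+1}\setminus N(x)|\le J\sigma^2\Delta$. Counting the pairs $(x,v)$ with $A_{xv}=0$ gives
$$(|M|-1)\,\sigma^{i+1}\Delta/4\le\sigma^i\Delta\cdot J\sigma^2\Delta .$$
Hence $|M|\le1+4J\sigma\Delta$. The sum over cells and indices is $O((\lambda\eta_r)^{-D}\sigma\Delta)\le\rho\Delta$. ∎

**Lemma 7.** *Let $B$ have at most $\Delta$ nodes and no independent $t$-set. Among the non-links $(u,v)$ in $B$ with $|K|\ge\lambda\Delta$, all but $O(\eta_0\Delta^2)$ are vetoed.*

*Proof.* Apply Lemma 2(2) with $B'=B$ and $(\alpha,\gamma)=(\lambda/2,\sigma^2)$, and discard the $O(\sigma^2\Delta^2)$ exceptional pairs. Fix $u\in B$. Let $M_0$ consist of the nodes $v\in B$ for which $(u,v)$ is a non-link, has $|K|\ge\lambda\Delta$, and is neither discarded nor vetoed. It suffices to show that $|M_0|\le r\eta_0\Delta$.

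*Twins are never dropped.* For $v\in M_0$, we have $P_1^v\subseteq N(u)\cap\Omega_v^{\lambda/2}$ because $J\eta_0\le\lambda/2$. We also have $Q^v_{i,1}\subseteq N(v)\setminus N(u)$. Every twin supplied by Lemma 2(2) therefore lies in each $X^v_{i,1}$, so
$$|X^v_{r,1}|\ge\sigma^{2\kappa}\Delta>\sigma^r\Delta.\tag{4}$$

*Candidate sets shrink.* Given $M_i$ with $i<r$, partition it into cells of pairwise $i$-close nodes. Let $M_{i+1}$ consist of the nodes that have at least $2J\eta_{i+1}\Delta$ neighbors in their own cell. By (F3),
$$|M_i\setminus M_{i+1}|=O\big((\lambda\eta_i)^{-D}\eta_{i+1}\Delta\big)\le\eta_0\Delta .$$
We claim that
$$|X^v_{i,J-2i}|\le\sigma^i\Delta\qquad\text{for all }v\in M_i.\tag{5}$$
This is clear for $i=0$. Assume it for some $i<r$, and put $j=J-2i-1\ge2$. No $y\in M_i$ is vetoed, so the second inequality of (3) fails for each of them:
$$|X^y_{i,j}\setminus N(y)|+j\le\sigma^{i+1}\Delta/2 .$$

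Take $v\in M_{i+1}$ and a neighbor $y$ in its cell. As $y\notin N(u)$, Lemma 5 gives $X^v_{i,j-1}\subseteq X^y_{i,j}$. Moreover, $y\in S_v$ and $|N(y)\cap U|=|K^y|\ge\lambda\Delta$. Thus $y$ belongs to $Q=Q^v_{i,j-1}$, and so $|Q|\ge2J\eta_{i+1}\Delta$.

Each node of $X^v_{i+1,j-1}$ is consequently non-adjacent to at least half of $Q$. Each node of $Q$ is non-adjacent to at most $\sigma^{i+1}\Delta/2$ of them. Double counting gives $|X^v_{i+1,j-1}|\le\sigma^{i+1}\Delta$, which is (5) for $i+1$.

Since $J-2r=1$, statements (4) and (5) force $M_r=\emptyset$. Hence $|M_0|\le r\eta_0\Delta$. ∎

### Overall Predictor

*Proof of Theorem 2(1).* Predict a link exactly when the pair passes the twin test and is not vetoed. By Lemmas 3 and 6, this misses $O((\rho^{1/C_0}+\rho)n\Delta)$ links. We count the accepted non-links according to the two types of Lemma 4.

*Clique type.* There are at most $n\Delta^{t-1}$ ordered $t$-cliques. The common neighborhood of each has at most $\Delta$ nodes. It has no independent $t$-set, because $CS_t\notin\mathcal C$. By Lemma 7, it contains $O(\eta_0\Delta^2)$ accepted non-links of clique type. Each such non-link is counted at least $(\lambda\Delta)^t$ times. Their number is therefore $O(\eta_0\lambda^{-t}n\Delta)=O(\rho n\Delta)$.

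*Biclique type.* There are at most $n\Delta^{2t-1}$ choices of $(Y,Y')$. Fix one. Let $B$ consist of the nodes outside $Y\cup Y'$ that are adjacent to all of $Y$ and none of $Y'$. Define $B'$ with the roles reversed. These sets are disjoint and have at most $\Delta$ nodes each. Neither contains a $t$-clique, because $CS_t\notin\mathcal C$.

By Ramsey's theorem, there is $s=s(t)$ such that every $s$-subset of $B$ or of $B'$ contains an independent $t$-set. If $s$ nodes of $B$ had no link to $s$ nodes of $B'$, two such independent sets would induce $PB_t$ together with $Y$ and $Y'$. So the non-links between $B$ and $B'$ form a bipartite graph without $K_{s,s}$. Such a graph has $O(\Delta^{2-1/s})$ edges (Kővári, Sós, and Turán 1954). Double counting bounds the non-links of biclique type by $O(\lambda^{-2t}\Delta^{-1/s}n\Delta)=O(\rho n\Delta)$.

Since $\rho$ is a fixed negative power of $\Delta$, the risk is $O(\Delta^{-\delta})$ for some $\delta>0$.

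*Realization.* Every set used by the predictor lies in $U\cup W$. Membership depends only on a node's label and earlier memberships, on its neighbor counts in earlier sets, and on the sizes of earlier sets. Here "earlier sets" includes the spheres and intersections with them. One layer computes the neighbor counts. To obtain a size, $u$ counts the part in $U$ and $v$ counts the part in $S_v$.

If $G^1_{uv}$ is connected, every node is within distance four of both targets (Fang et al. 2026, Theorem 2). Four more layers then broadcast the two counts. If it is disconnected, then $Z$ and all $T_i$ are empty. No node ever receives a positive count for $T_1$, so every node correctly answers $0$.

Running all values of $j$ in parallel, $L=O(r)=O(D)$ layers leave the answer bit at every node. For fixed $\Delta$, the updates have finitely many possible inputs, so ReLU MLPs realize them exactly. With zero attention vectors, bicentric sphere pooling has weights $\exp(\tanh0)=1$ and simply sums the bits in each sphere. An accepted pair has a nonempty sphere, so the final MLP only has to test whether the total is positive. ∎

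## Related Work

### Guarantees for Link Prediction

Zhang and Chen (2018) show that decaying heuristics can be approximated from enclosing subgraphs, and Fang et al. (2026) state such bounds for directed heuristics. Li et al. (2020) and Zhang et al. (2021) study the expressive power of node labeling. The closest work on impossibility is that of Hibshman and Weninger (2023). They bound the attainable performance on a given network by grouping pairs with isomorphic neighborhoods, and our lower bounds use the same principle. Theorems 1 and 2 add the converse for hereditary classes: a short list of obstructions accounts for every failure.

Sarkar, Chakrabarti, and Bickel (2015) analyze common neighbors in block models. Chung, Saberi, and Austern (2024) prove consistency of a GNN with random features on graphons. Our guarantees use a different loss and hold for every graph of the class. Worst-case leave-one-out prediction goes back to Haussler, Littlestone, and Warmuth (1994). Our two-hop score is a local form of neighborhood smoothing (Zhang, Levina, and Zhu 2017). Paths of length three were advocated by Kovács et al. (2019), and the veto adapts the idea of the halving algorithm (Littlestone 1988).

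### Induced Subgraphs of Large Degree

Hunter et al. (2025) prove that a graph of average degree $d$ contains either an induced $C_4$-free subgraph of average degree at least $k$, or $d$ nodes spanning $\Omega_k(d^2)$ links. McCarty (2021) finds induced subgraphs of large girth and degree in nearly regular bipartite graphs without large bicliques. Lemma 1 is a variant of these results that applies to an arbitrary subset of the links, with polynomial dependence on its density. Sampling one side first and then selecting nodes with many sampled neighbors is an idea of Kwan et al. (2020).

## Examples and Analysis

**Corollary 1.** *If a hereditary class omits some star $K_{1,s}$ and some co-bipartite graph, then a one-hop BS-SubGNN of fixed depth has risk $O(\Delta^{-\delta})$ on it.*

*Proof.* The star is a split graph. It is induced in $CS_s$ and in $PB_s$, and it belongs to every tree-like class. Theorem 2(1) applies. ∎

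| Class | Hops needed | Reason |
|---|---|---|
| Unit ball graphs in fixed dimension | 1 | Omit a star and have bounded VC-dimension |
| Line graphs | 1 | Omit $K_{1,3}$ and $K_5$ minus a link |
| Interval graphs | 2 | Tame, but contain every $CS_t$ |
| Bipartite graphs with nested neighborhoods | 2 | Tame, but contain every $PB_t$ |
| Graphs of girth at least five | No number suffices | Tree-like |

Interval graphs omit $PB_2$, and bipartite graphs omit $CS_2$. Hence neither obstruction in Theorem 2 can be dropped.

**Need for message passing.** Sphere sizes alone fail even on unit interval graphs. Let $m=\lfloor\Delta/4\rfloor$. In a path of four completely joined $m$-cliques, a link between the middle cliques has sphere sizes $(m,2m-2,m)$. So does a non-link in a path of three cliques of sizes $m+1$, $2m-2$ and $m+1$. Every rule based on common neighbor counts, the Jaccard index or preferential attachment therefore has risk bounded away from zero on this class.

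**Time complexity.** The one-hop predictor makes a bounded number of passes over $G^1_{uv}$, so its running time is linear in the size of that subgraph.

**Scope.** Errors are measured against $n\Delta$, so the upper bounds say little when the average degree is far below the maximum degree. Only the target link is hidden. The network weights are constructed rather than learned, and the exponent $\delta$ from our proof is very small.

## Conclusion

We determined how many hops are needed for vanishing worst-case risk on every hereditary graph class. The answer is one, two, or no finite number. Only complete split graphs and path blow-ups make the second hop necessary. Whenever one hop is enough, bicentric sphere labeling and pooling with boundedly many layers achieve vanishing risk. It remains open whether a single depth works for all such classes.
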